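# Two-Scale Local Regularization and its Oracle Property at the Minimax Rate for Varying Coefficient Regression with Spatial Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a spatially varying coefficient model, a covariate can matter in one part of the domain and not in another. Oracle theorems for such local variable selection rely on the covariates varying inside arbitrarily small neighborhoods, which fails for continuous random fields. We give a penalized estimator that removes trend at one spatial scale and pools information at a coarser one. For coefficients of Hölder smoothness $\alpha$ in dimension $d$, and Matérn-type covariates of smoothness $\nu<\alpha+d/2$, it has the oracle property at rate $n^{-\alpha(2\alpha+d-2\nu)/(2\alpha+d)^2}$. This rate is minimax for both estimation and selection, and is attained without knowing $\nu$. Covariates with a nugget form the case $\nu=0$, which recovers the limit law of Brooks, Zhu and Lu (2014). For gridded data, correlated covariates may also differ in smoothness, and each coefficient attains the minimax rate of its own covariate.

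**Keywords:** adaptive Lasso, infill asymptotics, local variable selection, minimax rate, varying coefficient model

## 1 Introduction

A varying coefficient regression model lets the effect of each covariate change smoothly with an index, here spatial location (Hastie and Tibshirani, 1993). An effect can then be present in one region and absent from another. Local variable selection is the task of deciding which covariates act at a given place. Brooks, Zhu and Lu (2014), cited below as BZL, proposed a group-penalized local linear fit for this purpose. Their main result is an oracle property in the plane: the local zeros are found with probability tending to one, and the other coefficients are estimated at rate $n^{-1/3}$, with the limit law of a fit that knew the zeros.

Kong, Bondell and Wu (2015) proved an oracle property for a related local polynomial method. Later work treats generalized models on irregular domains (Zhang et al., 2024), overdispersed areal counts (Thakur et al., 2026) and high-dimensional time series (Bodelet et al., 2026). To our knowledge, none of this theory allows the local Gram matrix to degenerate. Yet covariates such as elevation or interpolated pollution are continuous in space, so they become collinear with the intercept in a shrinking window. BZL's conditions on the covariates admit such fields, but Theorem 3 below shows that no estimator can then reach their rate.

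This degeneracy has been studied in other problems. Phillips, Li and Gao (2017) analyze it for kernel estimators with unit-root regressors. For a constant slope in spatial regression, Bolin and Wallin (2024) study generalized least squares, and Huang (2026) gives minimax rates in a spectral model with known spectra. Closest to our work are Datta and Stein (2025). They show by local differencing that a constant slope is estimable when the covariate is less than $d/2$ degrees smoother than a Gaussian confounder, and that this gap is sharp. The boundary $\nu=\alpha+d/2$ below is the counterpart of theirs. These papers do not address local selection.

We establish the oracle property for spatially continuous covariates, at the rate

$$r_n^*(\nu)=N^{-\alpha/(2\alpha+d)},\qquad N=n^{1-2\nu/(2\alpha+d)},\tag{1}$$

and prove a matching lower bound. In BZL's setting $\alpha=d=2$, the rate is $n^{-(3-\nu)/9}$. A new estimator is needed: for exponential covariance, even the local linear oracle falls short of (1) at every bandwidth.

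Several ingredients are borrowed. Residualizing on a nonparametric trend goes back to Robinson (1988), and to Dupont, Wood and Augustin (2022) in spatial models. Kennedy et al. (2024) also resolve a nuisance function more finely than the target. The penalty is the adaptive Lasso of Zou (2006). Section 6 uses two-step smoothing (Fan and Zhang, 2000) and determinant weights (Dereziński and Mahoney, 2019).

Section 2 sets out the model and the unpenalized estimator. Section 3 adds the penalty and states the oracle property. Section 4 gives lower bounds, and Section 5 works through an example. Section 6 treats covariates of unequal smoothness, and Section 7 concludes. The appendices contain the proofs.

## 2 Varying Coefficient Regression

### 2.1 Varying Coefficient Model

At nonrandom locations $s_1,\dots,s_n\in\mathcal D=[0,1]^d$ we observe $X_i\in\mathbb R^p$ and

$$Y_i=\beta_0(s_i)+X_i^T\beta(s_i)+\varepsilon_i .$$

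The target is $\beta(s)=(\beta_1(s),\dots,\beta_p(s))^T$ at a fixed interior point $s$, with $p$ fixed. The intercept is a nuisance function and is not subject to selection. The index $i$ refers to observations, while $X_j$ denotes the $j$th covariate and $X_0\equiv1$.

Fix $\alpha>0$, and put $k=\lceil\alpha\rceil-1$ and $m=\lceil\alpha+d/2\rceil$. Let $\mathcal B$ be the set of $(\beta_0,\dots,\beta_p)$ whose derivatives up to order $k$ are bounded by $L$, with those of order $k$ being $(\alpha-k)$-Hölder with constant $L$. Write $\mathcal P_q$ for the polynomials of total degree at most $q$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$.

### 2.2 Coefficient Estimation at Two Scales

Divide space into cells $C=x_C+[0,\ell)^d$ with $x_C\in\ell\mathbb Z^d$, and let $n_C$ be the number of locations in $C$. Within a cell, identify a function or data column with its vector of $n_C$ values, and take products entrywise. Let $M_C$ be the orthogonal projection of $\mathbb R^{n_C}$ that removes $\mathcal P_q$.

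Let $\phi(u)$ list the monomials of degree at most $k$, starting with 1. For a bandwidth $h\gg\ell$ and a kernel $K$, set $Z_i=\phi\{(s_i-s)/h\}\otimes X_i$ and $K_C=K\{(x_C-s)/h\}$. With $Z$ the matrix of rows $Z_i^T$, define

$$\mathcal S(\theta)=\tfrac12\sum_C K_C\|M_C(Y-Z\theta)\|^2 .$$

Each cell thus has its own polynomial intercept, while each slope is one polynomial over the whole window. We call the first $p$ entries of $\theta$ its *levels*. Let $\tilde\theta$ minimize $\mathcal S$, and let $\tilde\beta$ denote its levels.

The reason for using two scales is as follows. Detrending leaves covariate residuals of size $\ell^\nu$ and approximation errors of size $\ell^\alpha$. The products of the two are nearly centered and weakly dependent across cells. Pooling cells therefore averages out the approximation error along with the noise.

## 3 Local Variable Selection at Two Scales

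### 3.1 Penalized Local Least Squares

For $\gamma>0$, let $\hat\beta$ be the levels of the minimizer of

$$\mathcal S(\theta)+\sum_{j=1}^p\lambda_{nj}|\theta_j|,\qquad \lambda_{nj}=\lambda_n|\tilde\beta_j|^{-\gamma}.$$

Only levels are penalized. This covers points at which a coefficient crosses zero with nonzero gradient.

### 3.2 Oracle Property

Let $(a)$ index the covariates with $\beta_j(s)\ne0$, and let $(b)$ index the rest. These sets do not depend on $n$. Put

$$\delta_n=\min_{j\in(a)}|\beta_j(s)|,\qquad r_n=(nh^d\ell^{2\nu})^{-1/2}.$$

The oracle estimator $\beta^\circ$ consists of the levels obtained by minimizing $\mathcal S$ with the levels in $(b)$ set to zero. We use the following conditions.

- **(C.1)** $K$ is continuous, nonnegative and compactly supported, with $K(0)>0$.
- **(C.2)** The coefficient functions are nonrandom and lie in $\mathcal B$. They may change with $n$.
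- **(C.3)** The errors are i.i.d. with mean zero and variance $\sigma^2>0$, and are independent of the covariates.
- **(C.4)** There is a continuous positive density $f$ on $\mathcal D$ such that, for each $\epsilon>0$, $\#\{i:s_i\in C\}/(n\int_Cf)\to1$ uniformly over cubes $C\subset\mathcal D$ of volume at least $n^{\epsilon-1}$.
- **(C.5)** One of the following holds.
  - (a) *Nugget.* $X_i=W(s_i)+E_i$, where $W$ is any random field with continuous paths. The $E_i$ are centered, independent of one another and of $W$, and have bounded third absolute moments. Their covariances are $\Sigma(s_i)$, with $\Sigma$ continuous and positive definite. In this case set $\nu=0$.
  - (b) *No nugget.* $X_i=G(s_i)$ for a stationary Gaussian field $G$. Its spectral density matrix $F(\omega)$ lies between two positive multiples of $(1+|\omega|)^{-2\nu-d}I_p$, where $\nu>0$.
- **(C.6)** $q\ge m+2\nu+d/2$, $h\to0$ and $\ell/h\to0$. Also $n\ell^d\ge n^\epsilon$ for some $\epsilon>0$, $n\ell^{2\alpha+d}=O(1)$ and $h^\alpha=O(r_n)$.
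- **(C.7)** $\lambda_nr_n^{1-\gamma}\to\infty$ and $\lambda_nr_n\delta_n^{-\gamma}\to0$.

Condition (C.4) asks for equidistribution at finer scales than BZL do. It holds on regular grids, and almost surely for independent draws from $f$. Condition (C.5a) includes independent covariates, by taking $W$ nonrandom. Condition (C.5b) includes correlated Matérn fields of smoothness $\nu$. A sequence $\lambda_n$ satisfying (C.7) exists exactly when $\delta_n/r_n\to\infty$. If $\nu<\alpha+d/2$, the choice

$$h\asymp N^{-1/(2\alpha+d)},\qquad \ell\asymp\min\{n^{-1/(2\alpha+d)},\,h/\log n\}\tag{2}$$

meets the requirements on $h$ and $\ell$ in (C.6), and gives $r_n\asymp r_n^*(\nu)$.

To describe the limit law, define

$$S=\int K\phi\phi^T,\qquad K^*(u)=\phi(0)^TS^{-1}\phi(u)K(u),\qquad B=\int K^*(u)\{\beta(s+hu)-\beta(s)\}\,du .$$

Under (C.5a), let $\Psi=\Sigma(s)$. Under (C.5b), let

$$\Psi=\int\mu(\ell\omega)F(\omega)\,d\omega,\qquad \mu(\xi)=\min_{P\in\mathcal P_q}\int_{[0,1]^d}|e^{\mathrm i\xi^Tu}-P(u)|^2du,$$

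where $P$ may have complex coefficients. Finally, let $\eta_n$ be the maximum of $\inf_{Q\in\mathcal P_m}\sup_C|\beta_j-Q|$ over $0\le j\le p$ and the cells that receive weight. By (C.2), $\eta_n\lesssim\ell^\alpha$.

**Theorem 1 (Asymptotic normality).** *Under (C.1)–(C.7), $\hat\beta-\beta(s)=O_p(r_n)$ and $\hat\beta-\beta^\circ=o_p(r_n)$. If also $n\ell^d\eta_n^2\to0$, then*

$$\{f(s)nh^d\}^{1/2}\Psi_{aa}^{1/2}\big\{\hat\beta_{(a)}-\beta_{(a)}(s)-B_{(a)}-\Psi_{aa}^{-1}\Psi_{ab}B_{(b)}\big\}\xrightarrow{d}\mathcal N\Big(0,\ \sigma^2\!\int (K^*)^2\,I\Big).$$

**Theorem 2 (Selection consistency).** *Under (C.1)–(C.7),*

$$P\{\operatorname{sign}\hat\beta_j=\operatorname{sign}\beta_j(s)\text{ for all }j\}\to1 .$$

The extra condition in Theorem 1 is automatic under (C.5a). It also holds at the optimal choice (2) if $\alpha$ is an integer and the coefficients are fixed functions with continuous derivatives of order $\alpha$, since then $\eta_n=o(\ell^\alpha)$. This is BZL's smoothness assumption. On all of $\mathcal B$, it holds after dividing $\ell$ by an arbitrarily slowly diverging factor. The term $B_{(b)}$ is eventually zero when the inactive coefficients vanish near $s$.

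To recover BZL's limit law for the slopes, take independent covariates, $\alpha=d=2$ and a radial kernel. With $\kappa_0=\int K$ and $\kappa_2=\int u_1^2K$, we have $K^*=K/\kappa_0$ and

$$B=(2\kappa_0)^{-1}\kappa_2h^2(\partial_1^2+\partial_2^2)\beta(s)+o(h^2).$$

Moreover, $\Psi_{aa}^{-1}$ is the slope block of the inverse second-moment matrix of $(1,X_{(a)})$. Even in this case, the theorems remove the need for Gaussian errors and for $\gamma>1$, and allow signals that shrink with $n$.

### 3.3 Tuning Parameter Selection

It is not necessary to know $\nu$, or which part of (C.5) holds. Suppose $\nu<\alpha+d/2$, and take $q\ge m+2\alpha+3d/2$. Sum $\|M_CX_j\|^2$, for any one covariate $j$, over the cells of side $\ell_0=n^{-1/(2\alpha+d)}$ inside $\mathcal D$. Round the sum to a power of two and call it $\hat N$. For any $t_n\to\infty$, set

$$h=\hat N^{-1/(2\alpha+d)},\qquad \ell=\min(\ell_0,h/\log n),\qquad\lambda_n=h^{\alpha(\gamma-1)}t_n^\gamma .$$

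By Lemma 4 in Appendix D, $\hat N/N$ lies between two positive constants with probability tending to one. So $\hat N$ equals one of boundedly many deterministic sequences, each of which satisfies (2). The normal approximation in Appendix A is conditional on the covariates, and these determine $\hat N$. Both theorems therefore hold for this choice whenever $\delta_n/\{t_nr_n^*(\nu)\}\to\infty$.

## 4 Lower Bounds

**Theorem 3 (Optimality).** *Assume (C.3)–(C.5) with Gaussian errors, and fix $j\ge1$. The following hold even if the other slope functions are known.*

1. *If $\nu<\alpha+d/2$ and $0<\delta=o\{r_n^*(\nu)\}$, then every test of $\beta_j(s)=0$ against $\beta_j(s)=\delta$ has worst-case error probabilities over $\mathcal B$ that sum to at least $1-o(1)$. In particular, no estimator has error $o_p\{r_n^*(\nu)\}$ uniformly over $\mathcal B$.*
2. *If $\nu<\alpha+d/2$, no estimator of $\beta_j(s)$ has error $o_p\{r_n^*(\nu)/\log^3n\}$ at every fixed element of $\mathcal B$.*
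3. *If $\nu>\alpha+d/2$, no rule consistently decides whether $\beta_j(s)=0$ at every fixed element of $\mathcal B$.*

*For integer $\alpha$, parts 2 and 3 remain true among functions with continuous derivatives of order $\alpha$.*

Part 1 shows that, under (2), both the rate in Theorem 1 and the signal strength required by Theorem 2 are optimal. Part 2 shows that the exponent cannot be improved even in the fixed-function formulation used by BZL.

## 5 Example

BZL simulate planar covariates with exponential covariance plus a nugget, which is an instance of (C.5a). Removing the nugget gives (C.5b) with $\nu=1/2$. For $\alpha=2$, our estimator then converges at the optimal rate $n^{-5/18}$. Local linear regression on the true covariates is slower.

**Proposition 1.** *Assume (C.1), (C.3) and (C.4), with Gaussian errors, $d=2$ and $p=1$. Let the covariate be a centered Gaussian field with covariance $e^{-|x-y|}$, and let $\beta_0(x)=|x-s|^2$ and $\beta_1\equiv1$. For any deterministic bandwidths $h\to0$ there is $c>0$ with the following property. For large $n$, with probability at least $c$, the local linear estimate of $\beta_1(s)$ is undefined or has error at least $cn^{-1/4}$.*

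## 6 Extension to Covariates of Unequal Smoothness

### 6.1 Determinant-Weighted Estimation

When the covariates differ in smoothness, (2) calls for a different bandwidth for each slope. We therefore estimate the slopes one at a time. Suppose the locations form a regular grid, and fix $j$. Let $\ell$ be a multiple of the grid spacing.

For each grid point $x$, use the cell $x+[0,\ell)^d$ to regress $Y$ on $\mathcal P_q$ and the products $X_{j'}u^v$. Here $u=(\cdot-x)/\ell$, $1\le j'\le p$, and $v$ runs over multi-indices with $|v|\le m$. Let $\hat b_x$ be the fitted coefficient of $X_j$ itself. Let $\Delta_x$ be the Gram determinant of the products after $\mathcal P_q$ has been removed.

With $K_x=K\{(x-s)/h\}$ and $\phi_x=\phi\{(x-s)/h\}$, define $\check\beta_j$ as the first entry of the minimizer of

$$\sum_xK_x\Delta_x(\hat b_x-\phi_x^T\vartheta)^2 .$$

This is a linear estimator $\check\beta_j=w^TY$, whose weights $w$ are computed from the covariates.

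### 6.2 Oracle Properties

- **(C.8)** The locations form the regular grid of spacing $n^{-1/d}$, and $X_i=G(s_i)+E_i$. The field $G$ is stationary Gaussian, with spectral density between two positive multiples of $\operatorname{diag}\{(1+|\omega|)^{-2\nu_j'-d}\}$, where all $\nu_j'>0$. The $E_i$ are i.i.d. centered Gaussian and independent of $G$. Some of their coordinates, possibly none, have a nonsingular joint covariance, and the others are zero. Put $\nu_j=0$ for the former and $\nu_j=\nu_j'$ for the latter.
- **(C.9)** $K$ is infinitely differentiable, and $q\ge m+2\max_j\nu_j'+d/2$. The pair $(h,\ell)$ used for covariate $j$ satisfies (C.6) with $\nu=\nu_j$. Write $r_{nj}$ for the resulting $r_n$.

The cross-spectra are unknown. No relation among the $\nu_j$ is assumed.

**Theorem 4 (Asymptotic normality).** *Under (C.1)–(C.3), (C.8) and (C.9), $\check\beta_j-\beta_j(s)=O_p(r_{nj})$, and both $\|w\|/r_{nj}$ and its inverse are $O_p(1)$. If also $n\ell^d\eta_n^2\to0$, then*

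$$\{\check\beta_j-\beta_j(s)-B_j\}/(\sigma\|w\|)\xrightarrow{d}\mathcal N(0,1).$$

**Theorem 5 (Selection consistency).** *Assume (C.1)–(C.3), (C.8) and (C.9). For each $j$ with $\nu_j<\alpha+d/2$, let $\tau_{nj}/r_{nj}\to\infty$, and suppose that $\beta_j(s)=0$ or $|\beta_j(s)|\ge2\tau_{nj}$. Among these covariates, discard those with $|\check\beta_j|\le\tau_{nj}$. With probability tending to one, exactly those with $\beta_j(s)=0$ are discarded.*

*If these inactive coefficients vanish on a fixed neighborhood of $s$, refitting on the remaining covariates gives the oracle's estimator with probability tending to one, and Theorem 4 applies to it.*

The proof of Theorem 3 uses only the law of $X_j$, so it holds under (C.8) with $\nu=\nu_j$. With the choice (2), each coefficient with $\nu_j<\alpha+d/2$ therefore attains its own minimax rate $r_n^*(\nu_j)$. This is so even when its covariate is correlated with much rougher ones, or with ones too smooth to be selected at all.

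## 7 Conclusions and Discussion

Local selection keeps its oracle property when the covariates are continuous in space, provided that trend removal and pooling are done at different scales. A covariate of smoothness $\nu$ reduces the effective sample size from $n$ to $n^{1-2\nu/(2\alpha+d)}$, and no method can avoid this loss.

The results are pointwise in $s$, with $p$ fixed and $\alpha$ known. Fields without a nugget are assumed stationary and Gaussian, and unequal smoothness is handled only on grids. We have not treated the boundary $\nu=\alpha+d/2$, or the generalized linear responses that BZL also consider.

## Appendix A: Proofs of Theorems 1–2

The lemmas are proved in Appendix D. Under (C.5a) we condition on $W$ throughout, and the unconditional statements follow by dominated convergence.

Put $\rho_j=\ell^{\nu_j}$. Under (C.5), all of these equal $\rho=\ell^\nu$. With $u=(\cdot-x_C)/\ell$, let $U_C$ be the matrix with columns

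$$n_C^{-1/2}\rho_j^{-1}M_C(X_ju^v),\qquad 1\le j\le p,\ |v|\le m .$$

By equivalence of norms on $\mathcal P_m$, each $Q\in\mathcal P_m$ satisfies

$$M_C(X_jQ)=n_C^{1/2}\rho_jU_Ct\quad\text{for a nonrandom }t\text{ with }\|t\|\lesssim\sup_C|Q|.\tag{3}$$

Let $R_j$ be $\beta_j$ minus its Taylor polynomial of degree $k$ at $s$. The functions $h^{-\alpha}R_j(s+h\,\cdot)$ are uniformly bounded and equicontinuous on compact sets. Since $K^*$ reproduces $\mathcal P_k$, we have $B_j=\int K^*(u)R_j(s+hu)\,du=O(h^\alpha)$.

### Proof of Theorem 1

*Step 1: Gram matrices.* Put $J=(h/\ell)^d\to\infty$. The number of cells with $K_C>0$ is of order $J$. For these cells, (C.4) gives $r_n^2n_C\rho^2=J^{-1}\{f(s)+o(1)\}$ uniformly. By Lemma 4, the eigenvalues of $\bar\Psi=\Psi/\rho^2$ are bounded above and away from zero.

Let $v_C,t_C,t_C'$ be bounded nonrandom numbers. Let $Q_C,Q_C'\in\mathcal P_m$ differ from $t_C,t_C'$ by $o(1)$ on $C$, uniformly in $C$. Then

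$$r_n^2\sum_Cv_C\langle M_C(X_jQ_C),M_C(X_{j'}Q_C')\rangle=f(s)\bar\Psi_{jj'}J^{-1}\sum_Cv_Ct_Ct_C'+o_p(1).\tag{4}$$

Indeed, (3) and Lemma 2 let us replace the polynomials by the constants at a cost of $o(1)$ in $L^1$, and Lemma 4 then applies. By (4) and Riemann summation,

$$A:=r_n^2\sum_CK_CZ^TM_CZ=f(s)\,S\otimes\bar\Psi+o_p(1).$$

The same holds with $K_C^2$ in place of $K_C$ and $S_2=\int K^2\phi\phi^T$ in place of $S$.

*Step 2: the unpenalized estimator.* On each cell write $\beta_0=Q_{0C}+e_0$ and $R_j=Q_{jC}+e_j$ for $j\ge1$. Here $Q_{jC}\in\mathcal P_m$ and $|e_j|\le\eta_n=o(h^\alpha)$. Let $\theta^0$ hold the scaled Taylor coefficients of $\beta$ at $s$. Then $A(\tilde\theta-\theta^0)=T_1+T_2+T_3$, where $T_1,T_2,T_3$ result from applying $r_n^2\sum_CK_CZ^TM_C$ to, respectively,

$$\varepsilon,\qquad \sum_{j\ge1}X_jQ_{jC},\qquad\sum_{j\ge0}X_je_j .$$

On $C$, the polynomial $h^{-\alpha}Q_{jC}$ is within $o(1)$ of $h^{-\alpha}R_j(x_C)$. So (4) gives

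$$T_2=f(s)\int K(u)\,\phi(u)\otimes\bar\Psi R(s+hu)\,du+o_p(h^\alpha),$$

where $R=(R_1,\dots,R_p)^T$. The levels of $A^{-1}T_2$ are therefore $B+o_p(r_n)$.

Under (C.5a), the Cauchy–Schwarz inequality gives $T_3=O_p(\eta_n)$. Under (C.5b), (3) expresses each coordinate of $T_3$ as $\eta_n/(\rho J)$ times a sum of $p+1$ terms of the form in Lemma 3(ii), with $I_C$ linear. Its standard deviation is thus $O(\eta_n\rho^{-1}J^{-1/2})$. Its mean is $O(\eta_n)$ by Lemma 4. Since $\rho^{-1}J^{-1/2}=(n\ell^d)^{1/2}r_n$, in both cases

$$T_3=O_p\{(n\ell^d\eta_n^2)^{1/2}r_n\}+o_p(r_n).$$

By (C.6), this is $O_p(r_n)$.

Next, $T_1/r_n=\sum_iw_i\varepsilon_i$ for vectors $w_i$ determined by the covariates. Step 1 and Lemma 2 give

$$\sum_iw_iw_i^T=f(s)S_2\otimes\bar\Psi+o_p(1),\qquad\max_i\|w_i\|\lesssim J^{-1/2}\max_C\|U_C\|=O_p(J^{-1/6}).$$

Hence $\tilde\beta-\beta(s)=O_p(r_n)$. The first diagonal entry of $S^{-1}S_2S^{-1}$ is $\int(K^*)^2$. If $n\ell^d\eta_n^2\to0$, the Lindeberg theorem, applied conditionally on the covariates, therefore yields

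$$\{f(s)nh^d\}^{1/2}\Psi^{1/2}\{\tilde\beta-\beta(s)-B\}\xrightarrow{d}\mathcal N\Big(0,\sigma^2\!\int(K^*)^2\,I\Big).\tag{5}$$

*Step 3: the penalty.* Minimize $\mathcal S$ over the entries other than the levels $z$. Up to a constant, this leaves $\frac12(z-\tilde\beta)^TH(z-\tilde\beta)$, where by Step 1

$$r_n^2H=f(s)\bar\Psi/(S^{-1})_{11}+o_p(1).$$

Thus $\beta^\circ_{(a)}=\tilde\beta_{(a)}+H_{aa}^{-1}H_{ab}\tilde\beta_{(b)}$, and so

$$\beta^\circ_{(a)}-\beta_{(a)}(s)=\Gamma\{\tilde\beta-\beta(s)\}+o_p(r_n),\qquad\Gamma=(I,\ \Psi_{aa}^{-1}\Psi_{ab}).\tag{6}$$

Condition (C.7) implies $\delta_n/r_n\to\infty$. With Step 2, it gives $r_n\lambda_{nj}\to0$ for $j\in(a)$ and $r_n\lambda_{nj}\to\infty$ for $j\in(b)$, in probability.

Let $\beta^\dagger$ minimize the penalized criterion subject to $z_{(b)}=0$. Its optimality conditions give

$$\|H_{aa}(\beta^\dagger_{(a)}-\beta^\circ_{(a)})\|_\infty\le\max_{j\in(a)}\lambda_{nj},$$

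so $\beta^\dagger-\beta^\circ=o_p(r_n)$. It follows that $\|H(\beta^\dagger-\tilde\beta)\|=O_p(1/r_n)$, which is below $\min_{j\in(b)}\lambda_{nj}$ with probability tending to one. On that event, $\beta^\dagger$ satisfies the optimality conditions of the unrestricted, strictly convex problem. Hence

$$P(\hat\beta=\beta^\dagger)\to1.\tag{7}$$

The theorem follows from (5)–(7), because $\Gamma\Psi^{-1}\Gamma^T=\Psi_{aa}^{-1}$. ∎

### Proof of Theorem 2

By (7), $\hat\beta_{(b)}=0$ with probability tending to one. The remaining signs are correct because $\hat\beta-\beta(s)=O_p(r_n)=o_p(\delta_n)$. ∎

## Appendix B: Proofs of Theorem 3 and Proposition 1

### Proof of Theorem 3

We compare two mixtures, as in Tsybakov (2009, Chapter 2). Known slopes can be subtracted, so set them to zero. Fix a smooth, compactly supported $\psi$ with $\psi(0)=1$. For $h=2^{-t_0}$, put $\psi_h=\psi\{(\cdot-s)/h\}$ and $g=\delta\psi_hX_j$. The Hölder norm of $\delta\psi_h$ is $O(\delta h^{-\alpha})$. For parts 1 and 2, choose the integer $t_0$ so that $h^\alpha\asymp r_n^*(\nu)$.

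Let $V$ be the total variation distance between the laws of the data under $\beta_j=0$ and under $\beta_j=\delta\psi_h$. In both, $\beta_0$ is drawn from the same prior, independently of the covariates. Every test has average error probabilities summing to at least $1-V$.

If $\nu=0$, take $\beta_0=0$. Then $V\le E\min\{1,\|g\|/(2\sigma)\}$ and $\|g\|^2=O_p(\delta^2nh^d)$, with the norm taken over the locations. So $V\to0$ when $\delta=o(h^\alpha)$. In Steps 1–3, let $\nu>0$.

*Step 1: the prior.* Fix an integer $b>\max(\alpha,\nu)+d/2$. Let $\varphi$ be a compactly supported orthonormal tensor-product scaling function with $m+1$ continuous derivatives. Choose it so that the projections $\Pi_t$ onto the nested spaces spanned by $\{\varphi(2^t\cdot-z):z\in\mathbb Z^d\}$ reproduce $\mathcal P_{2b}$ (Daubechies, 1992). For positive weights $w_t$ with bounded sum, let

$$\beta_0=c_0\sum_{t\ge0}w_t2^{-t\alpha}\sum_z\xi_{tz}\,\varphi(2^t\cdot-z).$$

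The $\xi_{tz}$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Level $t$ has Hölder norm $O(c_0w_t)$, so $\beta_0$ is admissible for small $c_0$. For integer $\alpha$, its derivatives of order $\alpha$ are continuous by uniform convergence.

The square root of this density has a derivative of $L^2$ norm $\pi/2$. Squared Hellinger distance is subadditive over products. Shifting the $\xi$'s by a vector $y$ therefore moves their law by at most $(\pi/2)\|y\|$ in total variation.

*Step 2: expanding the perturbation.* Choose $t_1\ge t_0$ with $2^{t_1(2\alpha+d)}\asymp n$. Expanding $\Pi_{t_0}g$ and the differences $\Pi_tg-\Pi_{t-1}g$ gives

$$\Pi_{t_1}g=\sum_{t=t_0}^{t_1}\sum_zg_{tz}\,\varphi(2^t\cdot-z),$$

with $O(2^{td}h^d)$ nonzero coefficients at level $t$. We claim that

$$Eg_{tz}^2\lesssim\delta^2v_t,\qquad E\{(g-\Pi_{t_1}g)(x)\}^2\lesssim\delta^2v_{t_1},\qquad v_t=2^{-2t\nu}+2^{-2b(t-t_0)}.$$

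For the coefficients at level $t_0$ this is immediate. Every other quantity has the form $\int g\,da$, where $a$ has bounded total variation, is supported in a cube of side $O(2^{-t})$, and annihilates $\mathcal P_{2b}$. On that cube, $\psi_h=T+O(2^{-b(t-t_0)})$ for a bounded polynomial $T$ of degree $b-1$. The measure $Ta$ annihilates $\mathcal P_b$, so Lemma 1 gives $E(\int X_jT\,da)^2\lesssim2^{-2t\nu}$. This proves the claim.

*Step 3: the distance.* Condition on the covariate fields. Replacing $g$ by $\Pi_{t_1}g$ moves the law of $Y$ by at most $\|g-\Pi_{t_1}g\|/(2\sigma)$. Only $O(nh^d)$ locations contribute to this norm. Adding $\Pi_{t_1}g$ to $\beta_0$ shifts $\xi_{tz}$ by $2^{t\alpha}g_{tz}/(c_0w_t)$.

Put $\kappa=2\alpha+d-2\nu$ and $\kappa'=2b-2\alpha-d>0$. Averaging over the covariates and using Jensen's inequality gives

$$V^2\lesssim\delta^2h^d\Big\{nv_{t_1}+\sum_{t=t_0}^{t_1}\frac{2^{t(2\alpha+d)}v_t}{w_t^2}\Big\}\lesssim\delta^2\sum_{t=t_0}^{t_1}\frac{h^d2^{t\kappa}+h^{-2\alpha}2^{-\kappa'(t-t_0)}}{w_t^2}.\tag{8}$$

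*Part 1.* Here $\kappa>0$ and $h^d2^{t_1\kappa}\asymp h^dN\asymp h^{-2\alpha}$. Take $w_t=2^{-\epsilon|t-t_0|}+2^{-\epsilon|t-t_1|}$ with $0<2\epsilon<\min(\kappa,\kappa')$. Then (8) gives $V\lesssim\delta h^{-\alpha}\to0$. An estimator with uniformly smaller error would yield a consistent test for some such $\delta$.

*Part 2.* Take $w_t=(1+t)^{-2}$, so that the prior does not depend on $n$, and let $\delta=h^\alpha/\log^3n$. Then $V\to0$, by (8) if $\nu>0$. Independently draw

$$\beta_j=L/2+c_0\sum_{t\ge0}w_t2^{-t\alpha}\xi_t'\,\psi\{2^t(\cdot-s)\},$$

where the $\xi_t'$ are i.i.d. like the $\xi_{tz}$. Suppose an estimator $T_n$ had error $o_p(\delta)$ at each fixed parameter. By dominated convergence, $|T_n-\beta_j(s)|<\delta/2$ would hold with probability tending to one under this prior.

Now generate the data with slope $\beta_j+\delta\psi_h$ instead. The joint law of $\beta_j$ and the data changes by at most $V$. The joint law of the true slope and the data also changes by $o(1)$, since $\xi_{t_0}'$ is shifted by $O(1/\log n)$. With probability tending to one, $T_n$ is then at distance less than $\delta/2$ from both $\beta_j(s)$ and $\beta_j(s)+\delta$. This is impossible.

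*Part 3.* Take $h=1$ and $w_t=(1+t)^{-2}$. Since $\kappa<0$, (8) gives $V\le1/2$ for all $n$ if $\delta$ is a small enough constant. The priors do not depend on $n$. By dominated convergence, a rule consistent at every fixed parameter would distinguish the two mixtures, which is a contradiction. ∎

### Proof of Proposition 1

Write $G$ for the covariate field. When defined, the estimate is $\sum w_iY_i$ with $\sum w_i=0$ and $\sum w_iG(s_i)=1$. Hence $\sum w_i^2\ge1/\sum\{G(s_i)-G(s)\}^2$, where the sums run over the window. If $h\le n^{-1/6}$, the denominator has mean $O(n^{1/2})$. The conditional standard deviation is then at least a multiple of $n^{-1/4}$ with probability at least $1/2$, and the claim follows from Gaussianity.

If $h>n^{-1/6}$, put $G_h(u)=h^{-1/2}\{G(s+hu)-G(s)\}$. The conditional bias is $h^{3/2}\Lambda_n(G_h)$. Here $\Lambda_n(y)$ is the coefficient of $y$ in the kernel-weighted regression of $|u|^2$ on $(1,u,y,uy)$.

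At $y_0(u)=|u|^2$ we have $\Lambda_n(y_0)=1$, and the normalized Gram matrix has a nonsingular limit. So for large $n$, $\Lambda_n\ge1/2$ on a fixed open ball around $y_0$ in $C(\operatorname{supp}K)$.

The increments of $G_h$ have variances bounded by, and converging to, $2|u-u'|$. Thus $G_h$ converges weakly to a multiple of Lévy's Brownian field. By its spectral representation, the Cameron–Martin space of that field contains all smooth compactly supported functions vanishing at 0. Its support therefore contains $y_0$. With probability bounded below, the bias is then at least $n^{-1/4}/2$. The noise is conditionally symmetric, which completes the proof. ∎

## Appendix C: Proofs of Theorems 4–5

### Proof of Theorem 4

Write $\rho=\rho_j$, $r=r_{nj}$, $J=(h/\ell)^d$ and $n_C=n\ell^d$, so that $r=(n_CJ)^{-1/2}\rho^{-1}$. Index cells by their corners $x$. A common rescaling of the weights does not change the estimator, so take $\Delta_x=\det(U_x^TU_x)$.

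Let $I_x$ be the column of $U_x\operatorname{adj}(U_x^TU_x)$ that corresponds to $X_j$ with $v=0$, and put $[y]_x=n_C^{-1/2}I_x^Ty$. Cramer's rule and (3) give $[Y]_x=\rho\Delta_x\hat b_x$ and

$$[X_{j'}Q]_x=1\{j'=j\}\,\rho\,\Delta_xQ(x),\qquad Q\in\mathcal P_m,\quad 0\le j'\le p.\tag{9}$$

As functions of $U_x$, both $\Delta_x$ and $I_x$ are tame in the sense of Lemma 3, and $I_x$ is odd.

The grid splits into $n_C$ sublattices, each consisting of disjoint cells, of which $O(J)$ receive weight. Apply Lemma 3 to each sublattice and use Minkowski's inequality. This shows that $(nh^d)^{-1}$ times a sum over the window of terms as in that lemma has standard deviation $O(J^{-1/2})$.

*Step 1: $\bar\Delta=E\Delta_x\asymp1$.* By stationarity, the mean does not depend on $x$. Lemma 2 bounds it above.

For the lower bound, first suppose there is no nugget. Take nonzero smooth functions $\psi_1,\dots,\psi_p$ with disjoint compact supports in $(0,1)^d$, and put $\chi_{j'}=\rho_{j'}\psi_{j'}\{(\cdot-x)/\ell\}$. By scaling,

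$$\int|\hat\chi_{j'}(\omega)|^2(1+|\omega|)^{2\nu_{j'}+d}d\omega\lesssim1.$$

For signed measures $a_{j'}$ on the cell, Parseval's identity, Cauchy–Schwarz and the spectral lower bound give

$$\sum_{j'}\Big(\int\chi_{j'}\,da_{j'}\Big)^2\lesssim\operatorname{Var}\Big(\sum_{j'}\int G_{j'}\,da_{j'}\Big).$$

At the locations in the cell, we may therefore write $G_{j'}=c\,\zeta_{j'}\chi_{j'}+G''_{j'}$. Here $c>0$ is fixed, and $\zeta$ is standard normal and independent of $G''$.

Given $G''$, $\Delta_x$ is a nonnegative polynomial in $\zeta$ of bounded degree. Its leading coefficient is a fixed power of $c$ times the Gram determinant of the vectors $n_C^{-1/2}M_x(\psi_{j'}u^v)$. This determinant has a positive limit, because the functions $\psi_{j'}u^v$ are linearly independent modulo polynomials. On polynomials of bounded degree, the Gaussian $L^1$ norm dominates each coefficient up to a constant. Hence $\bar\Delta\gtrsim1$.

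With nuggets, factor $\Delta_x=\Delta'\Delta''$. Here $\Delta'$ is the Gram determinant of the columns without nugget, so $E\Delta'\gtrsim1$. The factor $\Delta''$ is the Gram determinant of the remaining columns after the former are projected out. Projecting out all the vectors $G_{j'}u^v$ can only reduce $\Delta''$. What remains is the Gram determinant of the nugget vectors $n_C^{-1/2}E_{j'}u^v$, after removal of a space of bounded dimension determined by $G$. Given $G$, this converges in probability to a positive constant, uniformly in $G$. So $E(\Delta_x\mid G)\gtrsim\Delta'$, as required.

*Step 2: decomposition.* By Step 1 and the variance bound,

$$A:=(nh^d)^{-1}\sum_xK_x\Delta_x\phi_x\phi_x^T=\bar\Delta S+o_p(1).$$

On the cell at $x$, write $\beta_{j'}=Q_{j'x}+e_{j'x}$, with $Q_{j'x}\in\mathcal P_m$, $e_{j'x}(x)=0$ and $|e_{j'x}|\le2\eta_n$. By (9),

$$\check\beta_j-\beta_j(s)=w^T\varepsilon+\phi(0)^TA^{-1}\frac1{nh^d}\sum_xK_x\phi_x\Big\{\Delta_xR_j(x)+\rho^{-1}\sum_{j'=0}^p[X_{j'}e_{j'x}]_x\Big\}.$$

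The term containing $R_j$ contributes $B_j+o_p(h^\alpha)$, by the variance bound and Riemann summation.

*Step 3: approximation errors.* Let $T_{j'}=(\rho nh^d)^{-1}\sum_xK_x\phi_x[X_{j'}e_{j'x}]_x$. Its coordinates have standard deviation

$$O(\eta_n\rho^{-1}J^{-1/2})=O\{(n_C\eta_n^2)^{1/2}r\}.$$

We next bound the mean. By stationarity, for nonrandom $e$,

$$E[X_{j'}e]_x=\sum_yg(y)e(x+y).$$

Here $y$ runs over the grid offsets in $[0,\ell)^d$, and $g$ does not depend on $x$. Cauchy–Schwarz and Lemma 2 give $\sum|g(y)|\lesssim1$.

Subtract $1\{j'=j\}\rho\bar\Delta$ from $g(0)$, and call the result $\tilde g$. By (9), $\tilde g$ annihilates $\mathcal P_m$. Since $e_{j'x}(x)=0$ and $e_{j'x}-R_{j'}\in\mathcal P_m$, we obtain $E[X_{j'}e_{j'x}]_x=\sum_y\tilde g(y)R_{j'}(x+y)$. Changing the order of summation gives

$$ET_{j'}=\frac1{\rho nh^d}\sum_zR_{j'}(z)\sum_y\tilde g(y)\,(K\phi)\Big(\frac{z-y-s}h\Big).$$

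A Taylor expansion in $y$ bounds the inner sum by $O\{(\ell/h)^{m+1}\}$. Since $m+1-\alpha>d/2$ and $n_C\ell^{2\alpha}=O(1)$,

$$\|ET_{j'}\|\lesssim\rho^{-1}h^\alpha(\ell/h)^{m+1}=o(\rho^{-1}\ell^\alpha J^{-1/2})=o(r).$$

Steps 2 and 3 together show that

$$\check\beta_j-\beta_j(s)-B_j=w^T\varepsilon+O_p\{(n_C\eta_n^2)^{1/2}r\}+o_p(r).\tag{10}$$

*Step 4: the weights.* Extend each $I_x$ by zero outside its cell. Then $w$ is the average, over sublattices $\mathcal L$, of

$$w^{\mathcal L}=rJ^{-1/2}\sum_{x\in\mathcal L}K_x\{\phi(0)^TA^{-1}\phi_x\}I_x .$$

The norms $\|I_x\|$ have bounded fourth moments, and $A^{-1}=O_p(1)$. So the average of $\|w^{\mathcal L}\|^2$ is $O_p(r^2)$, and that of $\|w^{\mathcal L}\|_\infty$ is $O_p(rJ^{-1/4})$. Hence $\|w\|=O_p(r)$ and $\|w\|_\infty=o_p(r)$.

For a lower bound on $\|w\|$, note that $w^TX_j=1$ by (9). If $\nu_j=0$, the norm of $X_j$ over the window is $O_p(1/r)$, so $r/\|w\|=O_p(1)$.

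If $\nu_j>0$, fix $\tau\le1$ and write $X_j=X^-+X^+$, where $X^+$ contains the frequencies $|\omega|>\tau/\ell$. By (11) below, $E\|M_xX^-\|^2\lesssim n_C\rho^2\tau^2$. Since $I_x=M_xI_x$, Cauchy–Schwarz gives $w^TX^-=O_p(\tau)$, uniformly in $\tau$. For small $\tau$, therefore, $w^TX^+\ge1/2$ with probability arbitrarily near one. Over the window, $E\|X^+\|^2\lesssim r^{-2}\tau^{-2\nu_j}$. Again $r/\|w\|=O_p(1)$.

Thus $\|w\|_\infty/\|w\|\to0$ in probability. The theorem follows from (10) and the conditional Lindeberg theorem. ∎

### Proof of Theorem 5

Theorem 4 gives $|\check\beta_j-\beta_j(s)|<\tau_{nj}$ for all relevant $j$ with probability tending to one. On this event the selection is correct, and the refit equals the fit that omits the truly inactive covariates. If their coefficients vanish near $s$, the reduced model is correct on all windows for large $n$. It inherits (C.8), so Theorem 4 applies. ∎

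## Appendix D: Lemmas

In Lemmas 2–4, $\mathcal C$ is a set of cells in $\mathcal D$ from one lattice of side $\ell$, where $\ell\to0$ and $n\ell^d\ge n^\epsilon$. The degree $q$ is as in (C.6) or (C.9), and $q_0=q-m$. The *Gaussian case* means (C.5b) or (C.8).

**Lemma 1.** *Let $g$ be a stationary scalar field with spectral density $\lesssim|\omega|^{-2\nu-d}$, where $\nu>0$, and let $b\ge\nu+d/2$ be an integer. Suppose finitely many cells of a lattice of any side $\ell$ carry signed measures $a_C$ that annihilate $\mathcal P_b$. Then*

$$E\Big(\sum_C\int g\,da_C\Big)^2\lesssim\ell^{2\nu}\sum_C\|a_C\|_{TV}^2 .$$

*Proof.* With $a=\sum a_C$, the left side is at most a constant times $\int|\hat a(\omega)|^2|\omega|^{-2\nu-d}d\omega$. By translation and scaling, assume $\ell=1$ and $x_C\in\mathbb Z^d$. For $z\in\mathbb Z^d$ and $\xi\in[-\pi,\pi)^d$, expanding the exponential gives

$$\hat a(2\pi z+\xi)=\sum_v\frac{(\mathrm i\xi)^v}{v!}\,a_{z,v}(\xi),\qquad a_{z,v}(\xi)=\sum_Ce^{\mathrm i\xi^Tx_C}\!\int e^{2\pi\mathrm iz^Tx}(x-x_C)^v\,da_C(x).$$

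By Parseval's identity, $\int|a_{z,v}|^2d\xi\le(2\pi)^d\sum\|a_C\|_{TV}^2$. Also $\sum_v\pi^{|v|}/v!=e^{\pi d}$. Hence each cube with $z\ne0$ contributes $O(|z|^{-2\nu-d})\sum\|a_C\|_{TV}^2$, and these bounds are summable.

For $z=0$, only terms with $|v|>b$ occur. For these, $|\xi^v||\xi|^{-\nu-d/2}\le\pi^{|v|}$, so this cube contributes $O(1)\sum\|a_C\|_{TV}^2$. ∎

**Lemma 2.** *Uniformly in $C$, $\|U_C\|$ has a bounded third moment under (C.5a), given $W$. In the Gaussian case, $U_C$ is centered and every moment of $\|U_C\|$ is bounded.*

*Proof.* A column with $\nu_j=0$ has squared norm at most $n_C^{-1}\sum_{s_i\in C}X_{ij}^2$, so Jensen's inequality applies.

For the other columns, write $\mathrm e_\omega(x)=e^{\mathrm i\omega^Tx}$. For $Q\in\mathcal P_m$, the projection $M_C$ removes $Q$ times the Taylor polynomial of $\mathrm e_\omega$ of degree $q_0$. Therefore

$$\|M_C(Q\,\mathrm e_\omega)\|\lesssim n_C^{1/2}\sup_C|Q|\,\min\{1,(\ell|\omega|)^{q_0+1}\}.\tag{11}$$

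The constant mean of $X_j$, multiplied by $Q$, is also removed. Integrating the square of (11) against the spectral density gives $E\|M_C(X_ju^v)\|^2\lesssim n_C\rho_j^2$. Higher moments of the norm of a centered Gaussian vector are controlled by the second, with constants free of the dimension. ∎

Call a family of polynomial maps of $U$ *tame* if their values, and the operator norms of their derivatives, are bounded by $c(1+\|U\|)^c$ with $c$ independent of $n$ and the cell.

**Lemma 3.** *In the Gaussian case:*

*(i) For tame real-valued $f_C$, $\operatorname{Var}\sum_{C\in\mathcal C}f_C(U_C)\lesssim|\mathcal C|$.*

*(ii) For tame odd maps $I_C$ into $\mathbb R^{n_C}$, nonrandom $|e|\le1$ and $0\le j\le p$,*

$$\operatorname{Var}\sum_{C\in\mathcal C}n_C^{-1/2}I_C(U_C)^T(X_je)\lesssim|\mathcal C| .$$

*Proof.* The Gaussian Poincaré inequality (Boucheron et al., 2013, Theorem 3.20) gives, for any polynomial $\Phi$ of a Gaussian vector $X$,

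$$\operatorname{Var}\Phi(X)\le E\{\nabla\Phi(X)^TX'\}^2,$$

where $X'$ is an independent centered copy of $X$.

The gradient of $f_C(U_C)$ with respect to the values of $X_j$ in $C$ is

$$n_C^{-1/2}\rho_j^{-1}\sum_vu^v\,M_C\nabla_{j,v}f_C,$$

where $\nabla_{j,v}$ differentiates in one column of $U_C$. Viewed as a measure, this gradient annihilates $\mathcal P_{q_0}$ and has total variation $\lesssim\rho_j^{-1}\|\nabla f_C\|$.

For measures $a_C$ annihilating $\mathcal P_{q_0}$, Lemma 1 gives $E(\sum\int X_j'\,da_C)^2\lesssim\rho_j^2\sum\|a_C\|_{TV}^2$. This remains true with a nugget, which adds only $O(\sum\|a_C\|_{TV}^2)$ and has $\rho_j=1$. Thus, for any polynomials $f_C$,

$$\operatorname{Var}\sum_Cf_C(U_C)\lesssim\sum_CE\|\nabla f_C(U_C)\|^2.\tag{12}$$

With Lemma 2, this proves (i).

In (ii), the gradient has two parts. The part that acts through $U_C$ contributes $O(|\mathcal C|)$ by the same argument, since $n_C^{-1/2}\|X_je\|$ has bounded moments. For $j\ge1$, the part that acts through the explicit factor $X_j$ contributes

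$$E\Big\{\sum_Cn_C^{-1/2}I_C(U_C)^T(X_j'e)\Big\}^2 .$$

Given $X'$, this sum has mean zero because $I_C$ is odd. Applying (12) conditionally on $X'$, and then averaging, bounds it by $O(|\mathcal C|)$. ∎

**Lemma 4.** *Assume (C.4) and (C.5). Put $\Psi_C=\Sigma(x_C)$ in case (a) and $\Psi_C=\Psi$ in case (b). The eigenvalues of $\Psi_C$ are of order $\rho^2$. If $|\mathcal C|\to\infty$ and the $v_C$ are bounded and nonrandom, then, with $X$ the covariate matrix of the cell,*

$$|\mathcal C|^{-1}\sum_{C\in\mathcal C}v_C\big(n_C^{-1}X^TM_CX-\Psi_C\big)=o_p(\rho^2).$$

*In case (b), if $Q\in\mathcal P_m$ and $e$ are nonrandom and bounded by 1 on $C$, then for $j\ge1$ and $j'\ge0$,*

$$|E\langle M_C(X_jQ),X_{j'}e\rangle|\lesssim n_C\rho^2 .$$

*Proof.* In case (a), uniform continuity gives $\|M_CW\|^2=o(n_C)$. The projection of the nugget onto $\mathcal P_q$ has expected squared norm $O(1)$. The matrices $E_iE_i^T$ are independent and bounded in $L^{3/2}$, so their centered cell averages tend to zero in $L^1$. Each summand therefore tends to zero in $L^1$, uniformly in $C$.

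In case (b), $\mu$ is continuous and is positive away from 0. It is also bounded by a multiple of $\min(1,|\xi|^{2q_0+2})$. This bounds $\Psi$ above, and integration over $1\le\ell|\omega|\le2$ bounds it below.

By the spectral representation,

$$E\,n_C^{-1}X^TM_CX=\int\mu_C(\ell\omega)F(\omega)\,d\omega,$$

where $\mu_C$ is defined like $\mu$, using the rescaled empirical measure of the cell. By (C.4), these measures converge weakly to the uniform law, uniformly in $C$. Hence $\max_C|\mu_C(\xi)-\mu(\xi)|\to0$ for each $\xi$. By (11) and dominated convergence, the displayed mean is $\Psi+o(\rho^2)$, uniformly in $C$. By Lemma 3(i), the entries of the average have variance $O(\rho^4/|\mathcal C|)$.

For the last assertion, the mean is zero when $j'=0$. Otherwise, (11) and Cauchy–Schwarz bound it by a multiple of

$$n_C\int\min\{1,(\ell|\omega|)^{q_0+1}\}\,|\omega|^{-2\nu-d}d\omega\lesssim n_C\rho^2,$$

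because $q_0+1>2\nu$. ∎
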